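\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbf E}
\newcommand{\D}{\mathcal D}
\newcommand{\Lop}{\mathcal L}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sampling Line-Graph Colorings in Near-Linear Time\\
with Constant Extra Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

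\begin{document}
\maketitle

\begin{abstract}
We prove that single-site Glauber dynamics for uniform proper
$q$-colorings of an $n$-vertex line graph of maximum degree $\Delta$ mixes
in $n(\log n)^{O(1)}$ steps whenever $q\geq\Delta+5$, and that its
relaxation time is at most $5n$. All constants are absolute, so $\Delta$
may grow with $n$. Earlier mixing bounds in this generality were at least
quadratic. We also reduce the constant in the $C_\Delta n\log n$ bound of
Haqi~\cite{Haqi} from doubly exponential to polynomial in $\Delta$.
\end{abstract}

\section{Introduction}

The Glauber chain on proper $q$-colorings repeatedly picks a random vertex
and resamples its color uniformly among those not used by its neighbors.
Jerrum's conjecture that this chain mixes in polynomial time for
$q\geq\Delta+2$ was recently proved by Mizgerd~\cite{Miz}. It remains to
determine the order of the mixing time when the surplus $q-\Delta$ is
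small. Here large degrees cause a real slowdown: for any constant surplus,
there are $n$-vertex bipartite graphs on which the chain needs
$\Omega(n^{4/3})$ steps~\cite[Theorem~1.4]{Miz}.

We show that no polynomial slowdown occurs on line graphs once the surplus
is five. The line graph $G=L(H)$ of a finite simple graph $H$ has one
vertex for each edge of $H$, two of them being adjacent when the edges
meet. Coloring $G$ is therefore the same as coloring the edges of $H$. We
write $n$ and $\Delta$ for the order and maximum degree of $G$. If $H$ has
maximum degree $d\geq1$, then $\Delta\leq2d-2$, so our results cover edge
colorings with any $q\geq2d+3$.

\subsection{Results}

We write $P_\GL$ for the transition matrix of the Glauber chain and
$t_\mix(P_\GL,\varepsilon)$ for the number of updates it needs, from the
worst start, to come within total variation distance $\varepsilon$ of
uniform. For a feasible pinning $\tau$ of some vertices, $P_\GL^\tau$ is
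the chain on the other vertices, and $\Psi^\tau$ is their influence matrix
(Section~\ref{sec:gap}).

\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $G$
be the line graph of a finite simple graph, with $n\geq1$ vertices and
maximum degree $\Delta$, and let $q\geq\Delta+5$. Put
\[
 \eta=\frac4{q-\Delta-4},\qquad
 \Gamma=\min\bigl\{(\Delta+1)^\eta,\ \log^{400}(n+2)\bigr\}.
\]
Then, for $0<\varepsilon<1/2$,
\begin{equation}
 t_\mix(P_\GL,\varepsilon)\leq
 C\,\Gamma\log^2(\Delta+2)\cdot n\log\frac n\varepsilon .
 \label{eq:main-mix}
\end{equation}
If a feasible pinning $\tau$ leaves $k\geq1$ vertices free, then
\begin{equation}
 \gap(P_\GL^\tau)\geq\frac1{(1+\eta)k}\geq\frac1{5k},
 \qquad \lambda_{\max}(\Psi^\tau)\leq\eta .
 \label{eq:main-gap}
\end{equation}
Finally, the uniform measure $\mu$ on proper colorings satisfies the
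log-Sobolev inequality
\begin{equation}
 \Ent_\mu(g^2)\leq C\,\Gamma\log^2q\cdot n\,\ip g{(I-P_\GL)g}_\mu
 \qquad\text{for all }g.
 \label{eq:main-lsi}
\end{equation}
\end{theorem}

Since $\Delta<n$, the second entry of $\Gamma$ gives mixing in
$n(\log n)^{O(1)}$ steps at every degree. This is optimal up to logarithmic
factors; we have not tried to reduce the exponent. The first entry gives
$C_\Delta n\log(n/\varepsilon)$ steps with
$C_\Delta=O(\Delta^4\log^2\Delta)$, and with $C_\Delta=O(\log^2\Delta)$ as
soon as the surplus is of order $\log\Delta$. A test function of one vertex
shows that $\gap(P_\GL)\leq1/n$, so the relaxation time always lies between
$n$ and $5n$.

\subsection{Prior work}

For line graphs, Abdolazimi, Liu, and Oveis Gharan~\cite{ALG} obtained
polynomial mixing with about $10d/3$ colors by matrix trickle-down. Wang,
Zhang, and Zhang~\cite{WZZ} reached $q\geq\Delta+O(\Delta/\log\Delta)$,
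with $O_\Delta(n\log n)$ mixing. Our starting point is the theorem of
Haqi~\cite{Haqi}, which has the same hypotheses as
Theorem~\ref{thm:main} and rests on the Bochner method~\cite{BCDP,CL}. At
$q=\Delta+5$ it gives relaxation time $O(n\Delta)$, spectral independence
$\Delta+4$, and mixing time
\[
 \min\bigl\{\exp(\exp(O(\Delta)))\,n\log n,\ O(n^2\Delta\log\Delta)\bigr\}.
\]
That paper asks for the true dependence on $\Delta$.
Theorem~\ref{thm:main} improves each of these estimates.

For arbitrary graphs and $q\geq\Delta+2$, Mizgerd~\cite[Theorem~1.2]{Miz}
proves relaxation time $n\Delta^{O(1)}$ and mixing time
$n^2\Delta^{O(1)}$. He also reports an independent resolution of the
conjecture by Shao and Shi. Boban, Chen, Feng, Guo, Liu, Liu, Yang, and
Zhang~\cite{BCF} prove $O_\delta(n\log n)$ mixing when
$q\geq(1+\delta)\Delta$ and $\Delta\geq\Delta_0(\delta)$, extending the
classical range of Jerrum~\cite{Jer}. Thus near-linear mixing uniformly in
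the degree was known with a surplus linear in $\Delta$. We obtain it with a
constant surplus. By Mizgerd's lower bound, this requires some restriction
on the graph.

Chen, Liu, and Vigoda~\cite{CLV} derive entropy estimates from spectral
independence by pinning a random set of sites, and we use their shattering
step. Their constants deteriorate quickly as the marginals become small.
Recent criteria that avoid a degree bound appear in~\cite{BCF,DegFree,Restr}.
The closest precedent for Section~\ref{sec:entropy} is the work of Miao and
Yin~\cite{MY} on matchings. They obtain a log-Sobolev inequality from
spectral stability of the field dynamics, with only logarithmic dependence
on the marginal bound. We prove a statement of the same kind for random
pinnings. By itself it leaves the factor $(\Delta+1)^\eta$, and
Sections~\ref{sec:local} and~\ref{sec:remove} are needed to remove that
factor. These sections draw on the idea of local uniformity due to Dyer and
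Frieze~\cite{DF}. Availability estimates and the relocation of a color
inside a clique also play a part in~\cite{Miz}.

\subsection{Proof overview}

Haqi's Bochner inequality carries weights given by the numbers of available
colors. We keep these weights and dualize, as in the proofs of
Brascamp--Lieb inequalities by H\"ormander's method~\cite{BL,Hor}. This
gives~\eqref{eq:main-gap}; see Section~\ref{sec:gap}.

Next, let $U(t)$ be the mean square of the conditional expectation of $g$
given a random $t$-fraction of the colors. Spectral independence makes
$\log U$ almost convex in $\log t$. Consequently we may pin all but a
$\theta$-fraction of the edges at a multiplicative cost of
$O(\theta^{-1-\eta}\log q)$. Taking $\theta$ of order $1/\Delta$ gives the
first entry of $\Gamma$; see Section~\ref{sec:entropy}.

That bound is already near-linear if the surplus is logarithmic. To create
such a surplus at large degree, we take $\theta=(\log n)^{-O(1)}$. An edge
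gains one unit of surplus for each color pinned at both of its endpoints.
This does not help at a vertex of degree almost $q$. At such a vertex,
however, many free edges become pendant edges with a common list, and each
of them can be summed out exactly for a gain of one unit. The edges at which
both mechanisms fail are pinned at a cost of $O(\log q)$ each.
Section~\ref{sec:local} bounds their number by the Dirichlet form, and
Section~\ref{sec:remove} assembles the argument.

\section{Preliminaries}

\subsection{List instances and Dirichlet forms}

We work with edge colorings throughout. The letters $e,f$ denote edges,
$d_v$ is the degree of a vertex $v$, and $\deg(uv)=d_u+d_v-2$. An
\emph{instance} is a finite simple graph, with edge set $E$, together with
lists $L_e\subseteq[q]$. The \emph{slack} of $e$ is $|L_e|-\deg(e)$. Let
$\Omega$ be the set of proper list edge colorings. If all slacks are at
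least two, it is standard that $\Omega$ is nonempty and connected under
single-edge recolorings. Let $\mu$ be uniform on $\Omega$. The symbols
$\E$, $\Var$, $\ip\cdot\cdot$ and $\norm\cdot$ refer to $\mu$, as does
$\Ent(\varphi)=\E[\varphi\log\varphi]-\E\varphi\log\E\varphi$. Conditioning
on the colors of some edges yields an instance on the other edges, and no
slack decreases.

Let $A_e(\sigma)$ be the set of colors in $L_e$ not used on edges adjacent
to $e$, and let $a_e=|A_e|$. Then $a_e$ is at least the slack of $e$. We
write $P_e$, $\Var_e$ and $\Cov_e$ for expectation, variance and covariance
given all colors except $\sigma_e$. Define
\begin{equation}
 \D_e(g)=\E\Var_e(g)
 =\E\Bigl[\frac1{2a_e}\sum_{c\in A_e}
   \bigl(g(\sigma^{e\leftarrow c})-g(\sigma)\bigr)^2\Bigr],
 \qquad \D(g)=\sum_e\D_e(g).
 \label{eq:dirichlet}
\end{equation}
Thus $\D(g)=|E|\,\ip g{(I-P_\GL)g}$.

A \emph{$t$-random} set contains each edge independently with probability
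$t$. Auxiliary random sets are always independent of $\sigma$, and $\Av$
denotes the average over them. Logarithms are natural, and the constants in
$O(\cdot)$ are absolute.

\begin{lemma}
\label{lem:marginal}
If all slacks are at least two, then $\mu(\sigma_e=c)\geq q^{-3}$ for all
$e\in E$ and $c\in L_e$.
\end{lemma}
\begin{proof}
Let $e=uv$. In any coloring, each of $u,v$ meets at most one edge other
than $e$ of color $c$. Recolor these edges with other available colors, and
then give $e$ the color $c$. Each result has at most $qd_ud_v\leq q^3$
preimages.
\end{proof}

\subsection{Entropy inequalities}

For $S\subseteq E$, let $\Ent_S(\varphi)$ be the expectation of the entropy
of $\varphi$ conditional on the colors outside $S$. We use the chain rule
for entropy, its tensorization over product measures, and Rothaus'
inequality~\cite{Rot},
\begin{equation}
 \Ent(g^2)\leq\Ent\bigl((g-\E g)^2\bigr)+2\Var(g).
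 \label{eq:rothaus}
\end{equation}
On any probability space, Jensen's inequality for the measure with density
$g^2$ gives
\begin{equation}
 (\E g)^2\geq\exp\bigl(-\Ent(g^2)\bigr)
 \qquad\text{if }g\geq0\text{ and }\E g^2=1.
 \label{eq:jensen}
\end{equation}
In particular $\Var(g)\leq\Ent(g^2)$ for all $g\geq0$. We also need the
log-Sobolev inequality for random transpositions.

\begin{theorem}[Lee--Yau~\cite{LY}]
\label{thm:ly}
For a uniform permutation $\pi$ of $N\geq2$ points and every function $g$,
\[
 \Ent(g^2)\leq O\Bigl(\frac{\log N}N\Bigr)
 \sum_{i<j}\E\bigl(g(\pi\circ(i\,j))-g(\pi)\bigr)^2 .
\]
\end{theorem}

\section{Spectral gaps and spectral independence}
\label{sec:gap}

In this section and the next, we fix an instance whose slacks are all at
least $m\geq5$, and put $\eta=4/(m-4)\leq4$. Every statement then applies
to the pinnings of the instance as well. Let $\Lop=\sum_ea_e(I-P_e)$.

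\begin{theorem}[Haqi~{\cite[Section~3]{Haqi}}]
\label{thm:haqi}
Every $\varphi:\Omega\to\mathbb R$ satisfies
\[
 \norm{\Lop\varphi}^2\geq\sum_e\E\bigl[a_e(a_e-4)\Var_e(\varphi)\bigr].
\]
\end{theorem}

This is the Bochner certificate of~\cite{Haqi} with its parameter set to
four, after two sums of squares are discarded.

\begin{proposition}
\label{prop:poincare}
Every $g:\Omega\to\mathbb R$ satisfies
\begin{equation}
 \Var(g)\leq\sum_e\E\Bigl[\frac{a_e}{a_e-4}\Var_e(g)\Bigr]
 \leq(1+\eta)\D(g)\leq5\D(g).
 \label{eq:poincare}
\end{equation}
\end{proposition}
\begin{proof}
Assume that $\E g=0$. As $\Omega$ is connected, $g=\Lop\varphi$ for some
$\varphi$. By Cauchy--Schwarz,
\[
 \norm g^2=\sum_e\E\bigl[a_e\Cov_e(g,\varphi)\bigr]
 \leq\Bigl(\sum_e\E\Bigl[\frac{a_e}{a_e-4}\Var_e(g)\Bigr]\Bigr)^{1/2}
 \Bigl(\sum_e\E\bigl[a_e(a_e-4)\Var_e(\varphi)\bigr]\Bigr)^{1/2}.
\]
Theorem~\ref{thm:haqi} bounds the last factor by
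$\norm{\Lop\varphi}=\norm g$. Finally, $a_e\geq m$.
\end{proof}

The influence matrix $\Psi$ has entries
$\mu(\sigma_f=c'\mid\sigma_e=c)-\mu(\sigma_f=c')$ for $e\neq f$, and zero
entries for $e=f$. It is self-adjoint with respect to the one-edge
marginals, with quadratic form
$\sum_{e\neq f}\Cov(\varphi_e(\sigma_e),\varphi_f(\sigma_f))$.

\begin{corollary}
\label{cor:si}
If each $\varphi_e$ is a function of $\sigma_e$ alone, then
\begin{equation}
 \sum_{e\neq f}\Cov(\varphi_e,\varphi_f)\leq\eta\sum_e\Var(\varphi_e).
 \label{eq:si}
\end{equation}
In particular, $\lambda_{\max}(\Psi)\leq\eta$.
\end{corollary}
\begin{proof}
Apply~\eqref{eq:poincare} to $\sum_e\varphi_e$, and use
$\D_e(\varphi_e)\leq\Var(\varphi_e)$.
\end{proof}

\section{Entropy under random pinnings}
\label{sec:entropy}

\subsection{Approximate logarithmic convexity}

For a nonzero function $g\geq0$ and a set $T\subseteq E$, let
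$g_T=\E[g\mid\sigma_T]$. With $T$ a $t$-random set, define
\[
 U_g(t)=\Av\norm{g_T}^2 .
\]
This is a positive polynomial on $[0,1]$, with $U_g(0)=(\E g)^2$ and
$U_g(1)=\norm g^2$. We drop the subscript when $g$ is clear. For $0<t<1$,
\begin{equation}
 U'(t)=\frac1t\,\Av\sum_{e\in T}\norm{g_T-g_{T-e}}^2
 =\frac1{1-t}\,\Av\sum_{e\notin T}\norm{g_{T+e}-g_T}^2 .
 \label{eq:derivative}
\end{equation}

\begin{lemma}
\label{lem:convex}
Let $F(t)=tU'(t)/U(t)$. Then $(1-t)^{-\eta}F(t)$ is nondecreasing on
$(0,1)$.
\end{lemma}
\begin{proof}
Put $Z_T=\sum_{e\in T}(g_T-g_{T-e})$. By~\eqref{eq:derivative},
$\Av\ip{g_T}{Z_T}=tU'$, and so
\begin{equation}
 (tU')^2\leq U\cdot\Av\norm{Z_T}^2 .
 \label{eq:cs}
\end{equation}
The diagonal terms of $\Av\norm{Z_T}^2$ also sum to $tU'$. For distinct
$e,f\notin R$, the tower property gives
\begin{align*}
 \ip{g_{R+e+f}-g_{R+f}}{g_{R+e+f}-g_{R+e}}
 ={}&\norm{g_{R+e+f}}^2-\norm{g_{R+e}}^2-\norm{g_{R+f}}^2+\norm{g_R}^2\\
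 &+\ip{g_{R+e}-g_R}{g_{R+f}-g_R}.
\end{align*}
Average over a $t$-random subset $R$ of $E\setminus\{e,f\}$, and sum over
ordered pairs $e\neq f$. The first line on the right becomes $U''(t)$.
Hence, with $\delta_e=g_{T+e}-g_T$,
\[
 \Av\norm{Z_T}^2=tU'+t^2U''+\frac{t^2}{(1-t)^2}\,
 \Av\sum_{\substack{e,f\notin T\\e\neq f}}\ip{\delta_e}{\delta_f}.
\]
Given $\sigma_T$, each $\delta_e$ is a centered function of $\sigma_e$.
By~\eqref{eq:si} for the pinned instance and by~\eqref{eq:derivative}, the
last term is at most $\eta t^2U'/(1-t)$. Now~\eqref{eq:cs} gives
\[
 tF'=\frac{tU'+t^2U''}U-F^2\geq-\frac{\eta t}{1-t}F,
\]
which is the claim.
\end{proof}

\subsection{Functions with small support}

For small $t$ we only need an estimate with polynomial losses in $q$,
because $t$ will enter through $\log(1/t)$.

\begin{lemma}
\label{lem:small}
Let $t_0=1/(100q^6)$. If $g\geq0$, $\norm g=1$, and $\mu(g>0)=\alpha$,
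then $U_g(t_0)\leq9\sqrt\alpha$.
\end{lemma}
\begin{proof}
\emph{Additive functions.} Let $\varphi=\sum_e\varphi_e(\sigma_e)$ with
$|\varphi_e|\leq\beta_e$. We claim that, for real $s$,
\begin{equation}
 \E\exp\bigl(s(\varphi-\E\varphi)\bigr)
 \leq\exp\Bigl(\tfrac{25}2q^3s^2\sum_e\beta_e^2\Bigr).
 \label{eq:subgaussian}
\end{equation}
Put $\psi_e=\E[\varphi\mid\sigma_e]-\E\varphi$. Applying~\eqref{eq:si}
twice,
\[
 \sum_e\norm{\psi_e}^2=\Cov\Bigl(\varphi,\sum_e\psi_e\Bigr)
 \leq5\Bigl(\sum_e\beta_e^2\Bigr)^{1/2}
 \Bigl(\sum_e\norm{\psi_e}^2\Bigr)^{1/2}.
\]
Some edge $e$ therefore has $\norm{\psi_e}\leq5\beta_e$, and then
$|\psi_e|\leq5q^{3/2}\beta_e$ by Lemma~\ref{lem:marginal}. Condition on the
color of this edge, use induction on the number of edges, and apply
Hoeffding's lemma to $\psi_e$. This proves~\eqref{eq:subgaussian}.

\emph{Indicators.} Let $\mathcal A$ be an event of probability $p>0$. Take
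$\varphi_e=\mu(\mathcal A\mid\sigma_e)/p-1$ and
$\chi=\sum_e\Var(\varphi_e)$. Then $\E\varphi=0$ and
$\E[\varphi\mid\mathcal A]=\chi$, and we may take
$\beta_e^2=q^3\Var(\varphi_e)$. Thus
$p\exp(s\chi)\leq\exp(\frac{25}2q^6s^2\chi)$. The choice $s=1/(25q^6)$
yields
\[
 \sum_e\Var\bigl(\mu(\mathcal A\mid\sigma_e)\bigr)=p^2\chi
 \leq\Lambda p^2\log\frac1p,\qquad\Lambda=50q^6 .
\]
Use this under each pinning in~\eqref{eq:derivative}. With
$U=U_{\one_{\mathcal A}}$ and $p_T=\mu(\mathcal A\mid\sigma_T)$, we get
\[
 (1-t)U'\leq\Lambda\,\Av\,\E\Bigl[p_T^2\log\frac1{p_T}\Bigr]
 \leq\Lambda U\log\frac pU,
\]
where the second step is Jensen's inequality for the weights $p_T^2/U$. So
$y=\log(p/U)$ satisfies $y'\geq-\Lambda y/(1-t)$ and $y(0)=\log(1/p)$. It
follows that $y(t_0)\geq(1-t_0)^\Lambda y(0)\geq y(0)/2$, that is,
$U_{\one_{\mathcal A}}(t_0)\leq p^{3/2}$.

\emph{General functions.} Write $g=\int_0^\infty\one_{\{g>s\}}\,ds$.
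Minkowski's inequality gives
\[
 U_g(t_0)^{1/2}\leq\int_0^\infty\min\{\alpha,s^{-2}\}^{3/4}\,ds
 =3\alpha^{1/4}.\qedhere
\]
\end{proof}

\subsection{From random pinnings to a log-Sobolev inequality}

\begin{proposition}
\label{prop:reduce}
Let $0<\theta\leq1/2$ and $b_0,b_1\geq0$, and let $S$ be a $\theta$-random
set. Suppose that
\[
 \Av\Ent_S(g^2)\leq b_1\D(g)+b_0
 \qquad\text{whenever }g\geq0\text{ and }\norm g=1.
\]
Then every $g$ satisfies
$\Ent(g^2)\leq O\bigl(1+(b_0+b_1)\theta^{-1-\eta}\log q\bigr)\D(g)$.
\end{proposition}
\begin{proof}
Let $g\geq0$ with $\norm g=1$, and put $\Phi=\theta^{-\eta}F(1-\theta)$. By
Lemma~\ref{lem:convex}, $F(t)\leq\Phi$ for $t\leq1-\theta$, and
$F(t)\geq(1-t)^\eta\Phi$ for $t\geq1-\theta$. Integrating $(\log U)'=F/t$
gives
\[
 \log\frac{U(1-\theta)}{U(t_0)}\leq\Phi\log\frac1{t_0},
 \qquad
 \log\frac1{U(1-\theta)}\geq\frac{\theta^{1+\eta}}5\,\Phi .
\]
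Apply~\eqref{eq:jensen} conditionally on the colors outside $S$. Then apply
Jensen's inequality to $S$ and to these colors, drawn from $g^2\mu$. The
result is $U(1-\theta)\geq\exp(-\Av\Ent_S(g^2))$. Together with
Lemma~\ref{lem:small} and the hypothesis, these estimates give
\begin{equation}
 \norm g^2\log\frac1{\mu(g>0)}\leq B_1\D(g)+B_0\norm g^2,
 \label{eq:support}
\end{equation}
where $B_0,B_1=O(1+(b_0+b_1)\theta^{-1-\eta}\log q)$. By homogeneity,
\eqref{eq:support} holds for all nonzero $g\geq0$.

We finish with the standard truncation argument~\cite{BCLS}. Again let
$g\geq0$ with $\norm g=1$, and put
$g^{(j)}=\min\{(g-2^j)_+,2^j\}$ for $j\geq0$. Then
\[
 \mu(g^{(j)}>0)\leq4^{-j},\qquad
 \sum_j\norm{g^{(j)}}^2\leq1,\qquad
 \sum_j\D(g^{(j)})\leq\D(g).
\]
So~\eqref{eq:support} gives
$\sum_jj\log4\,\norm{g^{(j)}}^2\leq B_1\D(g)+B_0$. Where
$2^{j+1}\leq g<2^{j+2}$, we have
$g^2\log g^2\leq16(j+2)\log4\cdot(g^{(j)})^2$. Where $g<2$, we have
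$g^2\log g^2\leq g^2\log4$. Consequently
\[
 \Ent(g^2)\leq16B_1\D(g)+(16B_0+46)\norm g^2 .
\]
This extends to all real $g$, since $\D(|g|)\leq\D(g)$. Apply it to
$g-\E g$, and use~\eqref{eq:rothaus} and~\eqref{eq:poincare}.
\end{proof}

\begin{theorem}
\label{thm:list-lsi}
If all slacks are at least $m\geq5$ and $\deg(e)\leq\Delta$ for all $e$,
then every $g$ satisfies
\[
 \Ent(g^2)\leq O\bigl((\Delta+1)^{4/(m-4)}\log^2q\bigr)\D(g).
\]
\end{theorem}
\begin{proof}
An instance with $k$ edges has at most $q^k$ colorings. For such an
instance, \eqref{eq:rothaus} and~\eqref{eq:poincare} give
$\Ent(g^2)\leq(2+k\log q)\Var(g)\leq15k\log q\,\D(g)$.

Let $S$ be $\theta$-random with $\theta=1/(2\Delta+2)$. For $e\in S$, let
$S_e$ be the edge set of the component of $S$ that contains $e$. The
components are colored independently given the colors outside $S$, so
\[
 \Ent_S(g^2)\leq15\log q\sum_{e\in S}|S_e|\,\D_e(g).
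\]
Counting paths in the line graph gives
$\Av[\,|S_e|\mid e\in S]\leq\sum_{j\geq0}(\theta\Delta)^j\leq2$. Now apply
Proposition~\ref{prop:reduce} with $b_0=0$ and $b_1=30\theta\log q$.
\end{proof}

\section{Available colors and crowded vertices}
\label{sec:local}

In this section and the next, the graph is $H$, all lists equal $[q]$, and
$q\geq\Delta+5$. We assume that $n$ exceeds a large absolute constant and
that
\begin{equation}
 K^{49}\leq q\leq3n,\qquad\text{where }K=2\lceil\log^2n\rceil .
 \label{eq:range}
\end{equation}
Let $M_v=M_v(\sigma)$ be the set of colors missing at $v$. Its size is
$k_v=q-d_v$. For $e=uv$, let $o_e$ be the number of colors other than
$\sigma_e$ that appear at both $u$ and $v$. Then
\begin{equation}
 d_u\leq k_v-3,\qquad a_e=1+|M_u\cap M_v|=q-\deg(e)+o_e .
 \label{eq:local}
\end{equation}
A vertex $v$ is \emph{heavy} if $k_v\leq K^4$. Its neighbors then have
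degree less than $K^4$, so no two heavy vertices are adjacent. An edge is
\emph{light} if it has no heavy endpoint. A heavy vertex $v$ is
\emph{crowded} in $\sigma$ if some color appears at more than $d_v/K^8$ of
its neighbors.

Fix $g$ with $\norm g=1$, and let $\nu=g^2\mu$. We show that, under $\nu$,
the Dirichlet form pays both for light edges with few available colors and
for crowded vertices. Suppose that $B\subseteq E$, and that an event
$\mathcal A$ has conditional $\mu$-probability at most $\delta$ given any
colors outside $B$. With $\bar g=g_{E\setminus B}$, the pinned form
of~\eqref{eq:poincare} gives
\begin{equation}
 \nu(\mathcal A)\leq2\norm{g-\bar g}^2+2\E[\one_{\mathcal A}\bar g^2]
 \leq10\sum_{f\in B}\D_f(g)+2\delta .
 \label{eq:block}
\end{equation}
We will choose the blocks $B$ at random, so that no edge is used too often.

\begin{lemma}
\label{lem:available}
We have $\sum_{e\text{ light}}\nu(a_e\leq K)\leq O(K^5)\D(g)+1$.
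\end{lemma}
\begin{proof}
Only light edges $e=uv$ with $q-\deg(e)\leq K$ contribute. For each of
these, fix the endpoint $v$, and note that $d_v\geq k_u-K>K^4-K$. Select
$K^4/2$ distinct neighbors $w\neq u$ of $v$ uniformly at random. At each
selected $w$, choose uniformly $2K$ of the edges that meet neither $u$ nor
$v$, or all of them if there are fewer. Call these the \emph{children} of
$w$. Let $B_e$ consist of the selected edges $vw$ and all the children.

Fix $B_e$ and the colors outside it. Let $N_a$ be the number of extensions
with $a_e=a$, and consider one with $a<2K$. The set $Y=M_v\setminus M_u$
has size $k_v-a+1$. All but at most $o_e\leq2K$ of the selected $w$ satisfy
$\sigma_{vw}\in M_u$. For any such $w$, recoloring $vw$ with a color from
$Y$ raises $a_e$ by one.

If a color of $Y$ is missing at $w$, we make this move directly. Otherwise
$d_w\geq|Y|\geq2K+2$, so $w$ has $2K$ children. Since $d_w\leq k_v-3$,
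fewer than $2K$ edges at $w$ have a color outside $Y$. Some child therefore
has a color $c\in Y$. We give that child another available color, which
changes neither $M_u$ nor $M_v$, and then give $c$ to $vw$.

To undo this operation, it suffices to specify three things:
\begin{itemize}
\item the edge $vw$, whose color now appears at $u$ (at most $2K$ choices);
\item its former color, which now lies in $M_u\cap M_v$ (at most $2K$
choices);
\item the recolored child, if any (at most $2K+1$ choices).
\end{itemize}
Hence $(K^4/2-2K)N_a\leq4K^2(2K+1)N_{a+1}$, and so $N_a\leq N_{a+1}/4$ for
all $a<2K$. The event $a_e\leq K$ thus has conditional probability at most
$\exp(-K)$.

It remains to bound the overlap of the blocks. For each $e$, a given
neighbor $w$ of $v$ is selected with probability at most $K^4/d_v$. Over
all $e$, the edge $vw$ is therefore selected from $v$ at most $K^4$ times
in expectation, and the vertex $w$ is selected at most $K^4d_w$ times. Each
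time, a given edge at $w$ becomes a child with probability at most
$(2K+2)/d_w$. So $\sum_e\Pr[f\in B_e]=O(K^5)$ for every $f$. Average
\eqref{eq:block} over $B_e$ and sum over $e$, using $2n\exp(-K)\leq1$.
\end{proof}

\begin{lemma}
\label{lem:crowded}
We have
$\sum_{v\text{ heavy}}d_v\,\nu(v\text{ is crowded})\leq O(K^{77})\D(g)+1$.
\end{lemma}
\begin{proof}
Let $v$ be heavy, and let $W$ be a uniform set of $2K^9$ neighbors of $v$.
For each vertex $x$ with $k_x<K^{16}$ that has a neighbor in $W$, let $W_x$
be a uniform set of $K^{48}$ neighbors of $x$. This is possible
by~\eqref{eq:range}. Let $B_v$ consist of all edges meeting $W$ or some
$W_x$. Let $\mathcal A_W$ be the event that some color is used on at least
$K/2$ of the edges meeting $W$.

If $v$ is crowded in $\sigma$, then the number of vertices of $W$ at which
the offending color appears is hypergeometric with mean at least $2K$. By
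Chebyshev's inequality, it is at least $K$ with probability at least $1/2$.
Thus $\nu(v\text{ is crowded})\leq2\Av\,\nu(\mathcal A_W)$.

Fix $B_v$ and a color $c$. Condition $\mu$ on the colors outside $B_v$ and
on the colors of at most $K/2$ edges of $B_v$. We claim that any other edge
$f=wx$ with $w\in W$ has color $c$ with probability at most $2K^{-16}$.

If $k_x\geq K^{16}$, this follows from $a_f\geq k_x-d_w\geq K^{16}/2$.
Otherwise, there are at least $K^{48}/2$ vertices $y\in W_x\setminus\{w\}$
that meet no conditioned edge. Given such a $y$ and a coloring with
$\sigma_f=c$, make the following moves. Give $f$ another available color.
If an edge at $y$ has color $c$, give it another available color. Then give
$c$ to $xy$. The resulting coloring determines $y$. The former color of
$xy$ is one of the $k_x<K^{16}$ colors now missing at $x$, and the second
move can be undone in at most $d_y<K^{16}$ ways. So the probability that
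$\sigma_f=c$ is at most $K^{32}/(K^{48}/2)$, as claimed.

At most $2K^{13}$ edges meet $W$. By the claim and a union bound,
$\mathcal A_W$ has conditional probability at most
$q(2K^{13}\cdot2K^{-16})^{K/2}\leq q\exp(-K)$, given any colors outside
$B_v$.

To bound the overlap, weight the choices made for $v$ by $d_v$ and sum over
heavy $v$. A given vertex lies in $W$ with total weight at most
$K^4\cdot2K^9$. Hence a set $W_x$ is drawn for a given $x$ with total
weight at most $2K^{13}d_x$. A vertex $y$ adjacent to such an $x$ has
degree less than $K^{16}$, so it lies in some $W_x$ with total weight at
most $K^{16}\cdot2K^{13}\cdot K^{48}$. Therefore
$\sum_vd_v\Pr[f\in B_v]=O(K^{77})$ for every $f$. The lemma follows
from~\eqref{eq:block}, since $\sum_{v\text{ heavy}}d_v\leq n$ and
$4nq\exp(-K)\leq1$.
\end{proof}

\section{Removing the dependence on the degree}
\label{sec:remove}

\subsection{Creating slack}

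Let $S$ be $\theta$-random with $\theta=1/(20K^4)$, and pin the edges
outside $S$ to their colors in $\sigma$. An edge $vw\in S$ with $v$ heavy
is a \emph{helper} at $v$ if no other edge at $w$ lies in $S$, and every
color pinned at $w$ is also pinned at $v$. The residual list of a helper at
$v$ is thus the set $R_v$ of all colors not pinned at $v$.

The \emph{exceptional set} $X\subseteq S$ consists of
\begin{itemize}
\item the light edges of $S$ whose residual slack is less than $K/4$;
\item all edges of $S$ at heavy vertices $v$ with fewer than $d_v/K^9$
helpers.
\end{itemize}
Both the helpers and $X$ are determined by $S$ and the pinned colors.

\begin{lemma}
\label{lem:exceptional}
If $\norm g=1$ and $\nu=g^2\mu$, then
$\Av\,\E_\nu|X|\leq O(K^{77})\D(g)+3$.
\end{lemma}
\begin{proof}
Fix $\sigma$; all probabilities below refer to $S$.

Consider a light edge $e$ with $a_e>K$. Its residual slack is $q-\deg(e)$
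plus the number of colors pinned at both of its endpoints. Each of the
$o_e$ candidate colors is pinned at both independently, with probability
$(1-\theta)^2\geq1/2$. By~\eqref{eq:local}, the residual slack
stochastically dominates a binomial variable with parameters $K$ and $1/2$.
So $\Pr[e\in X]\leq\exp(-K/16)$.

Now consider a heavy vertex $v$ that is not crowded. Colors of $M_v$ appear
at no more than $K^4d_v/K^8\leq d_v/2$ of its neighbors. For the other
edges $vw$, every color at $w$ also appears at $v$. Say that two of these
edges, $vw$ and $vw'$, conflict if the color of one appears at the far end
of the other. As $d_w<K^4$, the conflict graph has average degree at most
$2K^4-2$. By Tur\'an's theorem, it has an independent set $I$ with
$|I|\geq d_v/(4K^4)$.

For $vw\in I$, let $J_w$ consist of the other edges at $w$, together with
the edges at $v$ that carry their colors. Then $|J_w|\leq2K^4$ and
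$J_w\cap I=\varnothing$. The edge $vw$ is a helper whenever $vw\in S$ and
$J_w\cap S=\varnothing$. An edge not at $v$ lies in at most two of the sets
$J_w$. Since $v$ is not crowded, an edge at $v$ lies in at most
$d_v/K^8\leq4|I|/K^4$ of them. Thus $\sum_w|J_w\cap S|$ is a sum of
independent variables in $[0,4|I|/K^4]$, with mean at most $|I|/10$. By the
Chernoff bound, it exceeds $|I|/2$ with probability at most
$\exp(-\Omega(K^4))$.

Outside this event, at least $|I|/2$ edges of $I$ have
$J_w\cap S=\varnothing$. They lie in $S$ independently, and the expected
number that do is at least $d_v/(160K^8)$. Since $d_v\geq K^{48}$, a second
Chernoff bound shows that $v$ has fewer than $d_v/K^9$ helpers with total
probability at most $\exp(-K)$.

These failure probabilities contribute at most $n\exp(-K/16)\leq1$ to the
expected size of $X$. The remaining light edges and heavy vertices are
covered by Lemmas~\ref{lem:available} and~\ref{lem:crowded}.
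\end{proof}

\subsection{Summing out the helpers}

\begin{lemma}
\label{lem:helpers}
Fix $S$ and feasible colors outside $S$, and then fix feasible colors on
$X$. In the resulting instance on $S\setminus X$, every $g$ satisfies
$\Ent(g^2)\leq O(K^{10})\D(g)$.
\end{lemma}
\begin{proof}
All expectations and Dirichlet forms in this proof refer to the instance on
$S\setminus X$. If a heavy vertex $v$ still has a free edge, then no edge
at $v$ lies in $X$. So $v$ has $h_v\geq d_v/K^9\geq K^{39}$ helpers, all
with list $R_v$. The only free edges adjacent to them are those at $v$.

\emph{Exchanges.} Every free edge $e$ at $v$ has $a_e\leq k_v+1$, so
\eqref{eq:dirichlet} gives
\begin{equation}
 \E\sum_{c\in A_e}\bigl(g(\sigma^{e\leftarrow c})-g(\sigma)\bigr)^2
 \leq4k_v\D_e(g).
 \label{eq:single}
\end{equation}
Let $f\neq e$ be a helper at $v$. Let $\sigma^{ef}$ be obtained by
exchanging the colors of $e$ and $f$ if the result is in $\Omega$, and let
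$\sigma^{ef}=\sigma$ otherwise. For any $z\in M_v$, a legal exchange can be
carried out by three legal moves:
\[
 f\leftarrow z,\qquad e\leftarrow\sigma_f,\qquad f\leftarrow\sigma_e .
\]
For fixed $e$ and $f$, each of the three transitions determines the pair
$(\sigma,z)$. Averaging over the $k_v$ choices of $z$ and
using~\eqref{eq:single}, we obtain
\begin{equation}
 \E\bigl(g(\sigma^{ef})-g(\sigma)\bigr)^2\leq12\D_e(g)+24\D_f(g).
 \label{eq:exchange}
\end{equation}

Delete the helpers to form the \emph{base instance}, and let $\xi$ be the
restriction of $\sigma$ to it. Any coloring of the base instance leaves
exactly $h_v+k_v$ colors of $R_v$ unused at $v$. Hence all of them have the
same number of extensions, and $\xi$ is uniform. Given $\xi$, the colorings
of the helpers at different heavy vertices are independent uniform
injections. With $\hat g(\xi)=\E[g^2\mid\xi]^{1/2}$, the chain rule reads
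\begin{equation}
 \Ent(g^2)=\E\Ent(g^2\mid\xi)+\Ent(\hat g^2).
 \label{eq:chain}
\end{equation}

\emph{The conditional term.} Tensorize over the heavy vertices. At $v$,
place the missing colors in $k_v$ dummy positions in random order. This
gives a uniform permutation of $h_v+k_v\leq q$ colors. Transposing two
dummies does not change $g$. By~\eqref{eq:single} and~\eqref{eq:exchange},
the other transpositions contribute at most
$24(h_v+k_v)\sum_f\D_f(g)$ in total, where $f$ ranges over the helpers at
$v$. So Theorem~\ref{thm:ly} bounds the first term of~\eqref{eq:chain} by
$O(\log q)\D(g)$.

\emph{The base term.} In the base instance, light edges have slack at least
$K/4$, and edges at a heavy vertex $v$ have slack at least $h_v\geq K/4$.
Since $\Delta<n$ and $K\geq\log^2q$, Theorem~\ref{thm:list-lsi} gives
\[
 \Ent(\hat g^2)\leq O\bigl(n^{4/(K/4-4)}\log^2q\bigr)\hat\D(\hat g)
 \leq O(K)\hat\D(\hat g),
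\]
where $\hat\D$ is the Dirichlet form of the base instance.

Consider a base move that recolors $e$ with $c$. It lifts to a bijection
between the extensions of $\xi$ and those of $\xi^{e\leftarrow c}$: recolor
$e$, and if an adjacent helper has color $c$, give that helper the former
color of $e$. By the triangle inequality in $L^2$,
$(\hat g(\xi^{e\leftarrow c})-\hat g(\xi))^2$ is at most the mean squared
change of $g$ under this bijection.

A light edge $e$ is adjacent to no helper, so
$\hat\D_e(\hat g)\leq\D_e(g)$. A base edge $e$ at a heavy vertex $v$ has at
least $h_v$ available colors in the base instance. Each lifted move is a
single recoloring or an exchange with a helper $f$ at $v$. Hence
\[
 \hat\D_e(\hat g)\leq\frac1{2h_v}\Bigl(4k_v\D_e(g)
 +\sum_f\bigl(12\D_e(g)+24\D_f(g)\bigr)\Bigr)
 \leq8\D_e(g)+\frac{12}{h_v}\sum_f\D_f(g).
\]
There are at most $d_v\leq K^9h_v$ base edges at $v$. Summing gives
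$\hat\D(\hat g)\leq O(K^9)\D(g)$, and the lemma follows
from~\eqref{eq:chain}.
\end{proof}

\begin{proposition}
\label{prop:large}
Under~\eqref{eq:range}, every function $g$ on the proper $q$-edge-colorings
of $H$ satisfies $\Ent(g^2)\leq O(K^{98})\D(g)$.
\end{proposition}
\begin{proof}
Let $\norm g=1$ and $\nu=g^2\mu$. Fix $S$ and the colors outside $S$, and
apply the chain rule by revealing the colors on $X$. By
Lemma~\ref{lem:marginal}, each feasible coloring of $X$ has conditional
probability at least $q^{-3|X|}$. Revealing these colors therefore accounts
for at most $3|X|\log q$ times the conditional mean of $g^2$.
Lemma~\ref{lem:helpers} bounds the remaining entropy. After averaging,
Lemma~\ref{lem:exceptional} gives
\[
 \Av\Ent_S(g^2)\leq3\log q\cdot\Av\,\E_\nu|X|+O(K^{10})\D(g)
 \leq O(K^{77}\log q)\D(g)+9\log q .
\]
Apply Proposition~\ref{prop:reduce}, with
$\theta^{-1-\eta}\leq\theta^{-5}=O(K^{20})$ and $\log^2q\leq K$.
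\end{proof}

\section{Entropy decay and mixing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every pinned instance has slacks at least $q-\Delta$.
Proposition~\ref{prop:poincare} and Corollary~\ref{cor:si} therefore
give~\eqref{eq:main-gap}.

Theorem~\ref{thm:list-lsi} gives~\eqref{eq:main-lsi} with
$(\Delta+1)^\eta$ in place of $\Gamma$. This factor is $O(1)$ if $n$ is
bounded or if $q>3n$. If $q<K^{49}$, it is at most
$K^{196}=O(\log^{392}n)$. In the remaining case~\eqref{eq:range} holds, and
Proposition~\ref{prop:large} applies. This proves~\eqref{eq:main-lsi}.

For $q\geq3\Delta$, the usual coupling~\cite{Jer} mixes in
$O(n\log(n/\varepsilon))$ steps, with an absolute constant. Assume then
that $q<3\Delta$, and write~\eqref{eq:main-lsi} as
$\Ent(g^2)\leq C_*\D(g)$, where $C_*=O(\Gamma\log^2(\Delta+2))$. Let
$\varphi$ be a probability density with respect to $\mu$.
By~\eqref{eq:jensen}, $\D_e(\sqrt\varphi)\leq\Ent_{\{e\}}(\varphi)$.
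Convexity of entropy now gives
\[
 \Ent(P_\GL\varphi)\leq\frac1n\sum_e\Ent(P_e\varphi)
 =\Ent(\varphi)-\frac1n\sum_e\Ent_{\{e\}}(\varphi)
 \leq\Bigl(1-\frac1{nC_*}\Bigr)\Ent(\varphi).
\]
The initial entropy is at most $n\log q\leq n\log(3n)$. Iterating and
applying Pinsker's inequality proves~\eqref{eq:main-mix}.
\end{proof}

\section{Limitations and further questions}

Our bounds do not cover the surpluses $q-\Delta\in\{2,3,4\}$, for which
polynomial mixing is known from~\cite{Miz}. The missing ingredient is a
Poincar\'e inequality for list instances with such slacks whose constant
does not depend on the degree. We also do not know whether the mixing time
at $q=\Delta+5$ is $O(n\log n)$ with an absolute constant. A log-Sobolev
inequality with a constant independent of $q$ is not available for this
purpose, since a factor $\log q$ is necessary even for a single edge.

\end{document}
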